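\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ob}{\bar{\Omega}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The master equation of monotone first-order mean field games of controls with state constraints: existence and uniqueness of viscosity solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
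\maketitle

\begin{abstract}
We consider a mean field game of controls in which the players choose their velocities and must remain in the closure of a bounded Lipschitz domain. The costs may depend on a common diffusive shock, and there is no idiosyncratic noise. We prove that the master equation has exactly one bounded continuous solution, in a viscosity sense introduced here, and that this solution is the equilibrium value of the game. The Lagrangian is convex with quadratic growth in the velocity, and the costs satisfy uniform continuity conditions and a uniform version of strict Lasry--Lions monotonicity. Neither smallness nor differentiability of the data is assumed. Our definition replaces the equation, its fixed-point relation and its boundary condition by a family of scalar Isaacs inequalities, which make sense at the singular measures created by the constraint.
\end{abstract}

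\tableofcontents

\section{Introduction}

A mean field game \cite{LL,HMC} describes a continuum of interchangeable players, each of whom reacts to the statistical distribution of the others. In this paper a player chooses a path $\gamma$ in the closure of a bounded domain $\Omega\subset\R^d$ so as to minimize
\begin{equation}\label{eq:cost}
\int_t^T l(s,\gamma_s,\dot\gamma_s,\nu_s)\,ds+l_T(\gamma_T,m_T),
\end{equation}
where $\nu_s$ is the joint distribution of positions and velocities and $m_s$ is its first marginal. The dependence on the velocities of the others makes this a \emph{mean field game of controls} \cite{CL}, and the requirement $\gamma_s\in\Ob$ is a \emph{state constraint}. The two features occur together in economics, where prices respond to aggregate flows while wealth or reserves cannot cross a bound; see \cite{ABLLM,GR}.

For costs that involve only $m_s$, Cannarsa and Capuani \cite{CC} constructed equilibria as measures on paths, and with them the so-called mild solutions. The corresponding system of partial differential equations was derived in \cite{CCC}. Graber and Mayorga \cite{GM} obtained mild solutions for \eqref{eq:cost} when the dependence on $\nu_s$ is weak enough. They also showed that strict monotonicity determines the value function, although it need not determine the flow of measures. The value is then a function $U(t,x,m)$ of the initial time, position and distribution, and one can ask which equation characterizes it.

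This question is central once the costs are subject to an aggregate shock, as in \cite{ABLLM}, because the distribution is then random and becomes a state variable. Let the costs depend on a diffusion $Z$ in $\R^k$ with generator $\LL$, and let $h(t,z,x,p,\nu)=\sup_v\{p\cdot v-l(t,z,x,v,\nu)\}$. Formally, $U(t,z,x,m)$ solves the \emph{master equation}
\begin{equation}\label{eq:master}
\begin{cases}
\displaystyle -\partial_tU-\LL U+h(t,z,x,-D_xU,\nu)-\int D_mU(t,z,x,m,y)\cdot w\,\nu(dy\,dw)=0,\\[2mm]
\nu=\big(I,D_ph(t,z,\cdot,-D_xU(t,z,\cdot,m),\nu)\big)_{\#}m,\\[1mm]
\mathbf{n}(y)\cdot w\le0\quad\text{for $\nu$-a.e. }(y,w)\in\partial\Omega\times\R^d,\\[1mm]
U(T,z,x,m)=l_T(z,x,m),
\end{cases}
\end{equation}
where $\mathbf n$ is the outward normal. The second line is the consistency condition for the controls, and the third is the state constraint.

System \eqref{eq:master} cannot be taken literally. The constraint destroys the differentiability of $U$ even in a linear-quadratic game (Remark \ref{rem:example}). It also makes mass accumulate on $\partial\Omega$, so that one cannot restrict the equation to measures with a density and use $D_xU$ almost everywhere. Our purpose is to give \eqref{eq:master} a meaning that requires only continuity of $U$, and to show that it is then well posed.

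\subsection*{Main results}

Let $\Omega$ be a bounded Lipschitz domain, and let the shock have Lipschitz coefficients, possibly degenerate. The hypotheses on the costs are listed in Section \ref{sub:hyp}. They ask that $l$ be convex with quadratic growth in the velocity, that $l$ and $l_T$ satisfy uniform continuity conditions, and that both be strictly monotone in the sense of Lasry and Lions, in a uniform way. They allow a linear Cournot price of any size. They also allow the strictly monotone data of \cite{GM} without the smallness condition, provided that strict monotonicity holds for all measures with finite second moment (Remark \ref{rem:hyp}).
\begin{quote}
\textit{Under these hypotheses, the master equation \eqref{eq:master} has exactly one bounded continuous viscosity solution $U$ on $[0,T]\times\R^k\times\Ob\times\PP(\Ob)$ (Definition \ref{def:visc} and Theorems \ref{thm:existence} and \ref{thm:uniqueness}). For every initial distribution the game has an equilibrium flow adapted to the Brownian motion that drives the shock, and $U$ gives the value of every such equilibrium (Theorem \ref{thm:brownian}).}
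\end{quote}
The solution depends continuously on the costs, and in the absence of shocks $U(s,x,m_s)$ is the value function of every mild solution (Corollary \ref{cor:main}). If $\partial\Omega$ is $C^1$ and $l$ is uniformly convex in the velocity, then a smooth function is a viscosity solution if and only if it satisfies all four lines of \eqref{eq:master} (Proposition \ref{prop:classical}).

Section \ref{sec:prelim} contains the hypotheses and two known tools. In Section \ref{sec:estimates} we replace the shock by a random walk, construct equilibria, and find a modulus of continuity for their values that does not depend on the time step. In Section \ref{sec:solution} we define viscosity solutions, pass to the limit, and prove a comparison principle.

\subsection*{Contrast with previous works}

Classical solutions of master equations are known with nondegenerate idiosyncratic noise \cite{CDLL}, and without it for short times \cite{GS,Ma} or under displacement convexity \cite{GaM}. For recent global results on games of controls, see \cite{JM,LLMS}. Domains with a boundary have been treated for diffusions that are reflected \cite{Ri}, absorbed \cite{GrS}, or kept inside by an invariance condition \cite{Zi}. We know of no earlier well-posedness theorem for the master equation of a first-order game with constraints on the individual states, even without shocks and without interaction through the controls.

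The closest works are those on monotone solutions, by Bertucci \cite{Be1,Be2} and by Cardaliaguet and Souganidis \cite{CS}. Following Lions \cite{Li}, they prove uniqueness by showing that
\begin{equation}\label{eq:cross}
\int\big(U_1(t,x,m_1)-U_2(t,x,m_2)\big)(m_1-m_2)(dx)\ge0
\end{equation}
for any two solutions, and so do we. Their solutions need not be differentiable in $m$, but the definitions in continuous space still involve $D_xU$. In \cite{Be2}, which also treats common noise carried by a parameter, the solution is regular in $x$. In \cite{CS} it is semiconcave in $x$, is tested at absolutely continuous measures, and is unique up to a term independent of $x$. That paper allows an additive common noise in the dynamics, which we do not. A different description of the values of a first-order game, through viability theory, is due to Averboukh \cite{Av}.

Our definition rests on the function
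\[
W_a(t,z,m,\tilde m)=\int U(t,z,x,m)\,(m-a\tilde m)(dx),\qquad a>0.
\]
It compares the population $m$ with a second population, of mass $a$, that pays the same costs but has no influence on them. It is a dynamic form of the function of Nikaid\^o and Isoda \cite{NI}, and for $a=1$ it is one half of the expression \eqref{eq:cross} used in the works just cited. The first population moves optimally, and the second cannot do better than that. This makes $W_a$ a supersolution of a scalar Isaacs equation in \emph{both} measures, and we take that property as the definition. All derivatives then fall on test functions, and the fixed point in \eqref{eq:master} is replaced by an infimum. The constraint is expressed as in Soner's theory \cite{So}: the first population lives in $\Ob$ and the second in $\Omega$. The freedom to take $a\ne1$ is used twice. It gives the coercivity needed to compare merely continuous solutions, and it determines the additive term that \eqref{eq:cross} leaves free.

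To construct equilibria we use Minty's method \cite{Mi}, which was applied to mean field games in \cite{FG}. It needs no compactness of the velocities, so the bounds on accelerations that lead to the smallness condition of \cite{GM} play no role. Discretizing the common noise is an idea of \cite{CDL}, and our passage to the limit follows the pattern of \cite{BS}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}\label{sub:hyp}

We fix $T>0$, integers $d\ge1$ and $k\ge0$, and a bounded Lipschitz domain $\Omega\subset\R^d$. Patching the axes of interior cones with a partition of unity gives $N\in C_c^\infty(\R^d;\R^d)$ and $\rho_0>0$ such that the maps $S_\rho(x):=x+\rho N(x)$ satisfy
\begin{equation}\label{eq:cone}
\bar B_\rho(S_\rho(x))\subset\Omega\qquad\text{for all }x\in\Ob,\ 0<\rho\le\rho_0.
\end{equation}

Let $M:=\Ob\times\R^d$. We write $\PP(\Ob)$ for the probability measures on $\Ob$, and $\PP_2(M)$ for the probability measures $\nu$ on $M$ with
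\[
\|\nu\|^2:=\int_M|v|^2\,\nu(dx\,dv)<\infty.
\]
Both carry the $1$-Wasserstein distance $\dd$, for which $\PP(\Ob)$ and the sets $\{\|\nu\|\le R\}$ are compact. We put $\la f,\mu\ra:=\int f\,d\mu$. A \emph{modulus} is a bounded, continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$.

The shock solves $dZ=b(Z)\,ds+\Sigma(Z)\,dB$, where $b:\R^k\to\R^k$ and $\Sigma:\R^k\to\R^{k\times k}$ are Lipschitz. Thus $\LL=b\cdot D_z+\frac12\operatorname{tr}(\Sigma\Sigma^{\top}D_z^2)$. The case $k=0$ is the deterministic game. We often write $\zeta=(t,z)$.

The costs are functions $l(t,z,x,v,\nu)$ on $[0,T]\times\R^k\times M\times\PP_2(M)$ and $l_T(z,x,m)$ on $\R^k\times\Ob\times\PP(\Ob)$. Square brackets mean that the player's own variables are left free, so $l[\zeta,\nu]$ is a function on $M$, and $l_T[z,m]$ and $U[\zeta,m]$ are functions on $\Ob$. Set
\[
\DD(\zeta,\nu,\nu'):=\la l[\zeta,\nu]-l[\zeta,\nu'],\nu-\nu'\ra,\qquad
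\DD_T(z,m,m'):=\la l_T[z,m]-l_T[z,m'],m-m'\ra.
\]
Throughout the paper we assume that there are $c\ge1$ and a modulus $\omega$ for which the following hold, for all values of the variables.
\begin{enumerate}
\item[(L-i)] (\textit{convexity and growth}) $l$ is convex in $v$, $|l(\zeta,x,0,\nu)|\le c$, and
\[
\tfrac1c|v|^2-c(1+\|\nu\|^2)\le l(\zeta,x,v,\nu)\le c(1+|v|^2+\|\nu\|^2).
\]
\item[(L-ii)] (\textit{continuity}) $|l(\zeta,x,v,\nu)-l(\zeta',x',v,\nu')|$ is at most
\[
\omega\big(|\zeta-\zeta'|+|x-x'|+\dd(\nu,\nu')\big)\,(1+|v|^2+\|\nu\|^2+\|\nu'\|^2).
\]
\item[(T)] (\textit{terminal cost}) $|l_T|\le c$, and $l_T$ is uniformly continuous with modulus $\omega$.
\item[(M-i)] (\textit{monotonicity}) $\DD\ge0$ and $\DD_T\ge0$.
\item[(M-ii)] (\textit{uniform strictness}) For every $\epsilon>0$ there is $K_\epsilon\ge1$ such that
\begin{align*}
|l(\zeta,x,v,\nu)-l(\zeta,x,v,\nu')|&\le\epsilon(1+|v|^2+\|\nu\|^2+\|\nu'\|^2)+K_\epsilon\DD(\zeta,\nu,\nu'),\\
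|l_T(z,x,m)-l_T(z,x,m')|&\le\epsilon+K_\epsilon\DD_T(z,m,m').
\end{align*}
\end{enumerate}
Unless we say otherwise, $C$ denotes a constant that depends only on $T$, $\Omega$, $b$, $\Sigma$, $c$ and $\omega$.

\begin{remark}\label{rem:hyp}
(a) Let $L(\zeta,x,v)$ satisfy (L-i) and (L-ii), and let $\kappa\ge0$. The Cournot Lagrangian $l=L+\kappa\,v\cdot\int w\,\nu(dy\,dw)$ satisfies all the hypotheses on $l$. Indeed $\DD=\kappa|\int w\,d(\nu-\nu')|^2$, and (M-ii) is Young's inequality.

(b) In \cite{GM} one has $k=0$ and $|l[t,\nu]-l[t,\nu']|\le c_1\dd(\nu,\nu')$, and the hypotheses there imply (L-i), (L-ii) and the bounds in (T). Strict monotonicity means that $\DD\ge0$, with equality only if $l[t,\nu]=l[t,\nu']$, and likewise for $l_T$. It forces $l_T$ to depend only on the distribution of positions, as we have assumed. In \cite{GM} it is imposed on measures with bounded support. If it is imposed on all of $\PP_2(M)$, then (M-ii) holds for any $c_1$.

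To see this, suppose that for some $\epsilon$ the first inequality in (M-ii) fails with $K_\epsilon=j$ at $(t_j,x_j,v_j,\nu_j,\nu_j')$, for each $j$. Its left side is at most $c_1(\operatorname{diam}\Omega+\|\nu_j\|+\|\nu_j'\|)$. Hence $|v_j|$, $\|\nu_j\|$ and $\|\nu_j'\|$ are bounded, and $\DD(t_j,\nu_j,\nu_j')\to0$. Along a subsequence all five variables converge, and the functions $l[t_j,\nu_j]-l[t_j,\nu_j']$ converge boundedly and locally uniformly. In the limit $\DD(t,\nu,\nu')=0$ while $l[t,\nu]\ne l[t,\nu']$, a contradiction. The same argument applies to $l_T$.
\end{remark}

\begin{lemma}\label{lem:basic}
Omitting the variables $(\zeta,x)$, we have
\begin{gather}
|l(v,\nu)-l(v',\nu)|\le C(1+|v|+|v'|+\|\nu\|)|v-v'|,\qquad
|l(v,\nu)|\le C(1+|v|^2+|v|\,\|\nu\|),\label{eq:lip}\\
\la l[\zeta,\nu],\nu\ra\ge\tfrac1c\|\nu\|^2-3c.\label{eq:coercive}
\end{gather}
Moreover $-c\le h(p,\nu)\le C(1+|p|^2+\|\nu\|^2)$, and the maximizers in the definition of $h$ satisfy $|v|\le C(1+|p|+\|\nu\|)$.
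\end{lemma}
\begin{proof}
Let $R=1+|v|+|v'|+\|\nu\|$. The convex function $l(\cdot,\nu)$ is bounded by $CR^2$ on $B_{2R}(0)$, so it is $CR$-Lipschitz on $B_R(0)$. This and $|l(0,\nu)|\le c$ give \eqref{eq:lip}. If $\mu$ is concentrated on $\{v=0\}$, then (M-i) gives $\la l[\zeta,\nu],\nu\ra\ge\la l[\zeta,\nu],\mu\ra+\la l[\zeta,\mu],\nu-\mu\ra$, and \eqref{eq:coercive} follows from (L-i). The claims on $h$ follow from (L-i) by comparison with $v=0$.
\end{proof}

\subsection{Two known tools}

The first is Minty's argument \cite{Mi}, in the form that we need.

\begin{lemma}\label{lem:minty}
Let $\mathcal C$ be a nonempty convex set with a Hausdorff topology, and let $J:\mathcal C\times\mathcal C\to\R$. Suppose that, for all $\eta,\mu\in\mathcal C$:
\begin{enumerate}[(i)]
\item $J[\,\cdot\,;\eta]$ is affine and has compact sublevel sets;
\item on the convex hull of any finite set, $J[\mu;\cdot\,]$ is a continuous function of the weights;
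\item $J[\eta;\eta]-J[\mu;\eta]-J[\eta;\mu]+J[\mu;\mu]\ge0$.
\end{enumerate}
Then there is $\eta\in\mathcal C$ such that $J[\eta;\eta]\le J[\mu;\eta]$ for all $\mu\in\mathcal C$.
\end{lemma}
\begin{proof}
The sets $\mathcal C_\mu=\{\eta:J[\eta;\mu]\le J[\mu;\mu]\}$ are compact. Given $\mu_1,\dots,\mu_j$, Kakutani's theorem on the simplex gives $\eta$ in their convex hull with $J[\eta;\eta]\le J[\mu_i;\eta]$ for all $i$. By (iii), $\eta\in\bigcap_i\mathcal C_{\mu_i}$. Hence some $\eta$ belongs to every $\mathcal C_\mu$. With $\mu_s=(1-s)\eta+s\mu$, the relation $\eta\in\mathcal C_{\mu_s}$ reads $J[\eta;\mu_s]\le J[\mu;\mu_s]$. Now let $s\downarrow0$.
\end{proof}

The second is the theorem on sums \cite[Theorem 3.2]{CIL}, combined in the usual way with the Lipschitz continuity of $b$ and $\Sigma$ \cite[Example 3.6]{CIL}.

\begin{thm}[Crandall--Ishii]\label{thm:ishii}
Let $w_1,w_2$ be continuous functions on open subsets of $\R^{1+k}$, and suppose that $w_1(\zeta_1)+w_2(\zeta_2)+|\zeta_1-\zeta_2|^2/(2\delta)$ has a local minimum at $(\hat\zeta_1,\hat\zeta_2)$. Then for $i=1,2$ there are points $\zeta_i^j\to\hat\zeta_i$ and $C^2$ functions $\varphi_i^j$ such that $w_i-\varphi_i^j$ has a local minimum at $\zeta_i^j$ and
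\[
\liminf_{j\to\infty}\sum_{i=1}^2(\partial_t+\LL)\varphi_i^j(\zeta_i^j)\ge-C\,\frac{|\hat\zeta_1-\hat\zeta_2|^2}{\delta}.
\]
\end{thm}

\section{Constrained equilibria and estimates}\label{sec:estimates}

The goal of this section is Proposition \ref{prop:modulus}, which gives compactness for the values of games in which the shock is a random walk.

\subsection{The game with finitely many scenarios}

For $n\ge1$ let $\tau=T/n$, and let $\xi_1,\dots,\xi_n$ be independent copies of an $\R^k$-valued random vector $\xi$ that takes finitely many values. The law of $\xi$ may depend on $n$. We require
\begin{equation}\label{eq:walk}
\Es\xi=0,\qquad\Es|\xi|^2\le k,\qquad\text{and}\qquad \Es[\xi\otimes\xi]\to I_k,\quad\sqrt\tau\max|\xi|\to0\quad\text{as }n\to\infty.
\end{equation}
For instance, $\xi$ can be uniform on $\{-1,1\}^k$. The symbol $\Es$ always denotes expectation over the shocks.

Given $(t,z)$, the right-continuous process $(Z_s)_{t\le s\le T}$ starts at $z$ and moves only at the times $j\tau\in(t,T]$, where it jumps from $Z$ to $Z+\tau b(Z)+\sqrt\tau\,\Sigma(Z)\xi_j$. Let $\mathcal F_s$ be generated by the $\xi_j$ with $t<j\tau\le s$. A \emph{scenario} is an atom of $\mathcal F_T$ with positive probability. If $Z'$ starts at $z'$, the inequalities of Doob and Gronwall give
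\begin{equation}\label{eq:Z}
\Es\sup_s|Z_s-Z_s'|^2\le C|z-z'|^2,\qquad\Es|Z_s-z|^2\le C(1+|z|^2)(s-t+\tau).
\end{equation}

A \emph{strategy} is an adapted process $\gamma$ with paths in $H^1([t,T];\Ob)$. The set $\Gamma_t$ of strategies is a subset of a finite product of copies of $C([t,T];\Ob)$, one for each scenario. Let $\PP_m(\Gamma_t)$ be the set of probability measures $\eta$ on $\Gamma_t$ under which $\gamma_t$ has law $m$ and $\Es\int_t^T|\dot\gamma_s|^2ds$ is integrable. In each scenario, $\nu_s^\eta$ and $m_s^\eta$ denote the images of $\eta$ under $\gamma\mapsto(\gamma_s,\dot\gamma_s)$ and $\gamma\mapsto\gamma_s$. The first of these is defined for a.e.\ $s$. Put
\begin{gather*}
I[\gamma;\eta]:=\Es\Big[\int_t^Tl(s,Z_s,\gamma_s,\dot\gamma_s,\nu_s^\eta)\,ds+l_T(Z_T,\gamma_T,m_T^\eta)\Big],\\
J[\mu;\eta]:=\int I[\gamma;\eta]\,\mu(d\gamma),\qquad u^\eta(x):=\inf\{I[\gamma;\eta]:\gamma\in\Gamma_t,\ \gamma_t=x\}.
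\end{gather*}
We call $\gamma$ \emph{optimal} if $I[\gamma;\eta]=u^\eta(\gamma_t)$.

\begin{defn}\label{def:eq}
A measure $\eta\in\PP_m(\Gamma_t)$ is a \emph{constrained equilibrium from $(t,z,m)$} if $\eta$-a.e.\ strategy is optimal.
\end{defn}

For $k=0$ this is \cite[Definition 4.1]{GM} without a priori bounds on the paths. The equilibria constructed there are equilibria in the present sense, by \cite[Lemma 4.2]{GM}.

\begin{lemma}\label{lem:eq}
There is a constrained equilibrium from every $(t,z,m)$. For every $\eta\in\PP_m(\Gamma_t)$ there is a Borel map that assigns to each $x\in\Ob$ an optimal strategy starting at $x$.
\end{lemma}
\begin{proof}
By (L-i), the sublevel sets of $I[\,\cdot\,;\eta]$ are bounded in $H^1$ in each scenario. The integrand is measurable in $s$, continuous in $(x,v)$, convex in $v$, and bounded below by an integrable function of $s$. By Tonelli's semicontinuity theorem, these sets are therefore compact for uniform convergence. Hence optimal strategies exist, and they admit a Borel selection \cite[Corollary 1]{BP}.

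We apply Lemma \ref{lem:minty} to $\PP_m(\Gamma_t)$ with the narrow topology. Condition (i) follows from Prokhorov's theorem, and (ii) from (L-ii), (T) and dominated convergence. The expression in (iii) equals
\begin{equation}\label{eq:D}
D(\eta,\mu):=\Es\Big[\int_t^T\DD(s,Z_s,\nu_s^\eta,\nu_s^\mu)\,ds+\DD_T(Z_T,m_T^\eta,m_T^\mu)\Big]\ge0.
\end{equation}
Let $\eta$ be given by the lemma, and let $\mu$ be the image of $m$ under a selection of optimal strategies. Then $J[\eta;\eta]\le J[\mu;\eta]=\la u^\eta,m\ra$. Since $I[\gamma;\eta]\ge u^\eta(\gamma_t)$ for every $\gamma$, equality holds $\eta$-a.e.
\end{proof}

Fix $s\in[t,T]$ and an atom of $\mathcal F_s$. The restriction of an optimal strategy to $[s,T]$ and to this atom is again optimal, because a better continuation could otherwise be pasted in. Therefore \emph{the restriction of an equilibrium is an equilibrium from $(s,Z_s,m_s^\eta)$.}

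\subsection{Bounds and uniqueness of the value}

\begin{lemma}\label{lem:bounds}
Let $\eta$ be a constrained equilibrium, let $\gamma$ be optimal, and let $e_s=\|\nu_s^\eta\|^2+|\dot\gamma_s|^2$. Then
\[
|u^\eta|\le C,\qquad\Es\Big[\int_s^Te_r\,dr\Bigm|\mathcal F_s\Big]\le C\quad(t\le s\le T),\qquad\Es\Big(\int_t^Te_s\,ds\Big)^2\le C.
\]
\end{lemma}
\begin{proof}
Staying at rest shows that $u^\eta\le c(T+1)$. By \eqref{eq:coercive},
$\la u^\eta,m\ra=J[\eta;\eta]\ge\frac1c\Es\int_t^T\|\nu_s^\eta\|^2ds-C$, so the last integral is bounded. Then (L-i) gives $u^\eta(\gamma_t)\ge\frac1c\Es\int_t^T|\dot\gamma_s|^2ds-C$. This proves the first bound, and the second for $s=t$. For other $s$, apply it to the restricted equilibria. Finally, $\Es(\int_t^Te_s\,ds)^2=2\Es\int_t^Te_s\,\Es[\int_s^Te_r\,dr\mid\mathcal F_s]\,ds\le C$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $\eta$ and $\eta'$ be constrained equilibria from $(t,z,m)$ and $(t,z',m')$, with values $u$ and $u'$. Let $\Delta=\omega(|z-z'|)^{1/2}$. Then, for every $\epsilon>0$,
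\begin{equation}\label{eq:mono}
\|u-u'\|_\infty\le C\epsilon+K_\epsilon\big(\la u-u',m-m'\ra+C\Delta\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $I'$ be the cost computed with $Z'$ in place of $Z$, and let $\gamma$ be optimal in either game. By (L-ii), (T), the Cauchy--Schwarz inequality, Lemma \ref{lem:bounds} and \eqref{eq:Z},
\begin{equation}\label{eq:II}
|I[\gamma;\eta']-I'[\gamma;\eta']|\le C\big(\Es\,\omega(\sup\nolimits_s|Z_s-Z_s'|)^2\big)^{1/2}\le C\Delta.
\end{equation}
We have $J[\eta;\eta]=\la u,m\ra$ and $J[\eta';\eta]\ge\la u,m'\ra$. By \eqref{eq:II}, also $J[\eta';\eta']\le\la u',m'\ra+C\Delta$ and $J[\eta;\eta']\ge\la u',m\ra-C\Delta$. Hence $D(\eta,\eta')\le\la u-u',m-m'\ra+C\Delta$. On the other hand, (M-ii) and Lemma \ref{lem:bounds} give
\[
|I[\gamma;\eta]-I[\gamma;\eta']|\le C\epsilon+K_\epsilon D(\eta,\eta').
\]
So $|I[\gamma;\eta]-I'[\gamma;\eta']|$ is bounded by the right side of \eqref{eq:mono}. Use an optimal strategy of each game as a competitor in the other.
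\end{proof}

In particular, all equilibria from $(t,z,m)$ have the same value, and we may define
\[
U^n(t,z,x,m):=u^\eta(x).
\]
Then $|U^n|\le C$ and $U^n(T,\cdot)=l_T$. The restriction property gives the dynamic programming principle: for every equilibrium $\eta$ from $(t,z,m)$, every strategy $\gamma$ and every $s\in[t,T]$,
\begin{equation}\label{eq:dpp}
U^n(t,z,\gamma_t,m)\le\Es\Big[\int_t^sl(r,Z_r,\gamma_r,\dot\gamma_r,\nu_r^\eta)\,dr+U^n(s,Z_s,\gamma_s,m_s^\eta)\Big],
\end{equation}
with equality if $\gamma$ is optimal.

\subsection{A modulus of continuity}

Continuity in $x$ up to the boundary needs some care. We cannot delay a strategy, because we have no regularity of $\nu_s^\eta$ in time. Nor can we aim at a later position of it, because that position is random. Instead we use Hardy's inequality to find a time scale on which the strategy hardly moves.

\begin{prop}\label{prop:modulus}
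There is a modulus $\bar\omega$, independent of $n$, such that
\[
|U^n(t,z,x,m)-U^n(t',z',x',m')|\le\bar\omega\Big(|z-z'|+|x-x'|+\dd(m,m')+(1+|z|)\sqrt{|t-t'|+\tau}\Big).
\]
\end{prop}
\begin{proof}
Let $\eta$ be an equilibrium from $(t,z,m)$. We write $u$, $\nu_s$, $m_s$ for $u^\eta$, $\nu_s^\eta$, $m_s^\eta$, and $l(\gamma)$ for the integrand in \eqref{eq:dpp}.

\textit{Step 1 (moving inwards).} We claim that, for $x\in\Ob$ and $0<\rho\le\rho_0$,
\begin{equation}\label{eq:inward}
|y-S_\rho(x)|\le\rho\quad\Longrightarrow\quad U^n(t,z,y,m)\le U^n(t,z,x,m)+C(\rho+\omega(\rho)).
\end{equation}
Let $\gamma$ be optimal from $x$. By \eqref{eq:cone}, $\gamma'=S_\rho(\gamma)+y-S_\rho(x)$ is a strategy, and it starts at $y$. It satisfies $|\gamma'-\gamma|\le C\rho$ and $|\dot\gamma'-\dot\gamma|\le C\rho|\dot\gamma|$. The claim follows from (L-ii), (T), \eqref{eq:lip} and Lemma \ref{lem:bounds}.

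\textit{Step 2 (continuity in $x$).} Let $\delta$ be small and $\theta=|\log\delta|^{-1/4}$. In this step $o(1)$ tends to $0$ with $\delta$, uniformly in all other variables and in $n$. Let $r\in[\delta,\sqrt\delta]$ and $s=\min\{t+r,T\}$. We claim that, if $\gamma$ is optimal from $x$ and $x'\in\Ob$ satisfies $|x'-x|\le\delta$, then
\begin{equation}\label{eq:key}
u(x')-u(x)+\Es\int_t^sl(\gamma)\le o(1)+\frac{C}{\theta^2}f_\gamma(r),\qquad f_\gamma(r):=\frac{\Es|\gamma_s-\gamma_t|^2}{r}.
\end{equation}

If $t+r>T$, let the player at $x'$ stay at rest. The left side is then at most $cr+\Es\,\omega(|x'-\gamma_T|)$, which is $o(1)$ by Lemma \ref{lem:bounds}.

If $t+r\le T$, put $\rho=\theta\sqrt r$, so that $\delta\le\rho/4$ for small $\delta$. Let the player move from $x'$ to $S_\rho(x')$ at constant velocity during $[t,s]$. This path stays in $\Ob$ by \eqref{eq:cone}. Its speed is at most $C\theta/\sqrt r$, so its expected cost is at most $C(r+\theta)$ by \eqref{eq:lip} and Lemma \ref{lem:bounds}. By \eqref{eq:dpp}, the left side of \eqref{eq:key} is at most
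\[
C(r+\theta)+\Es\big[U^n(s,Z_s,S_\rho(x'),m_s)-U^n(s,Z_s,\gamma_s,m_s)\big].
\]
On the event $|\gamma_s-x|\le\rho/4$ we have $|S_\rho(x')-S_\rho(\gamma_s)|\le2|x'-\gamma_s|\le\rho$, and the bracket is at most $o(1)$ by \eqref{eq:inward}. The complementary event has probability at most $16f_\gamma(r)/\theta^2$, and $U^n$ is bounded. This proves \eqref{eq:key}.

Hardy's inequality gives $\int_0^\infty f_\gamma(r)\,dr/r\le4\Es\int_t^T|\dot\gamma|^2\le C$ for every optimal $\gamma$. Fix an optimal $\gamma^*$ from a given point $x$. Since $\int_\delta^{\sqrt\delta}dr/r=\theta^{-4}/2$, there is $r\in[\delta,\sqrt\delta]$ with
\[
f_{\gamma^*}(r)+\int f_\gamma(r)\,\eta(d\gamma)\le C\theta^4.
\]
First take $x'=\gamma_t$ in \eqref{eq:key} and integrate with respect to $\eta$. By \eqref{eq:coercive},
\begin{equation}\label{eq:short}
\Es\int_t^{\min\{t+\delta,T\}}\|\nu\|^2\le\Es\int_t^s\|\nu\|^2\le o(1).
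\end{equation}
By (L-i) it follows that $\Es\int_t^sl(\gamma^*)\ge-o(1)$. Now \eqref{eq:key} for $\gamma^*$ gives $u(x')-u(x)\le o(1)$ whenever $|x'-x|\le\delta$. So the functions $U^n[t,z,m]$ have a common modulus $\omega_1$.

\textit{Step 3 (continuity in $z$ and $m$).} In \eqref{eq:mono} we now have $\la u-u',m-m'\ra\le2\omega_1(\dd(m,m'))$. Taking the infimum over $\epsilon$ gives a common modulus in $(z,m)$.

\textit{Step 4 (continuity in $t$).} Let $t<s$, and let $\gamma$ be either constant or optimal, with $\gamma_t=x$. By \eqref{eq:Z} and Lemma \ref{lem:bounds},
\[
\Es\big[|Z_s-z|+|\gamma_s-x|+\dd(m_s,m)\big]\le C(1+|z|)\sqrt{s-t+\tau}.
\]
By Steps 2 and 3, a modulus of this quantity bounds $\Es|U^n(s,Z_s,\gamma_s,m_s)-U^n(s,z,x,m)|$. The constant strategy in \eqref{eq:dpp} now gives the upper bound for $U^n(t,z,x,m)-U^n(s,z,x,m)$. The optimal strategy, together with (L-i) and \eqref{eq:short}, gives the lower bound.
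\end{proof}

\section{Notion of viscosity solution, existence and uniqueness}\label{sec:solution}

Following Lions \cite{Li}, we represent populations by random variables. The symbol $\E$ denotes expectation over the players. Only joint laws matter, and the probability space is enlarged whenever needed. Thus a random vector \emph{coupled with} $\Xi$ is specified by any joint law with the prescribed marginal $\Law(\Xi)$. By the gluing lemma \cite[Section 5.3]{AGS}, countably many such couplings can be realized together.

Let $U$ be a bounded continuous function on $[0,T]\times\R^k\times\Ob\times\PP(\Ob)$ and let $a>0$. For $\Ob$-valued $X,Y$ and square integrable $\R^d$-valued $P,Q$, put
\begin{align*}
W_a(\zeta,X,Y)&:=\E\big[U(\zeta,X,\Law(X))-aU(\zeta,Y,\Law(X))\big],\\
H_a(\zeta,X,Y,P,Q)&:=\inf_V\E\big[P\cdot V+l(\zeta,X,V,\nu)+a\,h(\zeta,Y,Q/a,\nu)\big],\qquad\nu=\Law(X,V).
\end{align*}
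The infimum runs over the square integrable $V$ coupled with $(X,Y,P,Q)$. Since
$a\,h(\zeta,Y,Q/a,\nu)=\sup_{\tilde v}\{Q\cdot\tilde v-a\,l(\zeta,Y,\tilde v,\nu)\}$,
this is the Hamiltonian of a zero-sum game between the two populations.

Let $\varphi$ be a $C^{1,2}$ function of $(t,z)$. We say that $(\varphi,P,Q)$ \emph{touches $W_a$ from below at $(\zeta,X,Y)$} if there is $\chi\in C^1([0,\infty))$, with $\chi(0)=\chi'(0)=0$, such that
\begin{equation}\label{eq:touch}
W_a(\zeta',X',Y')-W_a(\zeta,X,Y)\ge\varphi(\zeta')-\varphi(\zeta)+\E\big[P\cdot(X'-X)+Q\cdot(Y'-Y)\big]-\chi(r)
\end{equation}
for all $\zeta'$ in a neighbourhood of $\zeta$ and all $\Ob$-valued $X',Y'$ coupled with $(X,Y,P,Q)$. Here $r^2=\E[|X'-X|^2+|Y'-Y|^2]$. Any bounded error of size $o(r)$ is dominated by such a $\chi$.

\begin{defn}\label{def:visc}
A bounded continuous function $U$ is a \emph{viscosity solution} of \eqref{eq:master} if $U(T,\cdot)=l_T$ and, for every $a>0$,
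\begin{equation}\label{eq:visc}
(\partial_t+\LL)\varphi(\zeta)+H_a(\zeta,X,Y,P,Q)\le0
\end{equation}
whenever $(\varphi,P,Q)$ touches $W_a$ from below at a point $(\zeta,X,Y)$ with $0<t<T$, $X\in\Ob$ and $Y\in\Omega$ almost surely.
\end{defn}

\subsection{Consistency with the classical equation}

We call $U$ \emph{smooth} if $\partial_tU$, $D_zU$, $D_z^2U$, $D_xU$, the linear derivative $\frac{\delta U}{\delta m}(\zeta,x,m,y)$ and $D_mU:=D_y\frac{\delta U}{\delta m}$ (see \cite{CDLL}) exist and are continuous for $0<t<T$, up to the boundary in $x$ and $y$.

\begin{prop}\label{prop:classical}
Assume in addition that $\partial\Omega$ is $C^1$ and that $l-c_0|v|^2$ is convex in $v$ for some $c_0>0$. Let $U$ be bounded, continuous and smooth, with $U(T,\cdot)=l_T$. Then $U$ is a viscosity solution if and only if, for every $(t,z,m)$ with $0<t<T$, there is $\nu\in\PP_2(M)$ such that \eqref{eq:master} holds for all $x\in\Ob$.
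\end{prop}
\begin{proof}
We fix $\zeta$ and $m$ and omit them from the notation. Constants may depend on $U$ and $\zeta$. For $\nu$ with first marginal $m$, set
\begin{align*}
R_\nu(x)&:=(\partial_t+\LL)U(x)+\int D_mU(x,y)\cdot w\,\nu(dy\,dw)-h(x,-D_xU(x),\nu),\\
g(\nu)&:=\int\big[l(x,v,\nu)+v\cdot D_xU(x)+h(x,-D_xU(x),\nu)\big]\,\nu(dx\,dv)\ge0.
\end{align*}
The first two lines of \eqref{eq:master} say that $R_\nu=0$ and $g(\nu)=0$. By Lemma \ref{lem:basic} and (L-ii), $g(\nu)\ge\|\nu\|^2/C-C$, and the functions $R_\nu/(1+\|\nu\|^2)$ are uniformly bounded and equicontinuous on $\Ob$.

Let $X$ and $Y$ have laws $m$ and $\tilde m$, and put
\[
P_0=D_xU(X)+\int D_mU(x,X)\,(m-a\tilde m)(dx),\qquad Q_0=-aD_xU(Y).
\]
Smoothness gives, for $\zeta'$ near $\zeta$ and some modulus $\omega_U$,
\begin{equation}\label{eq:taylor}
\big|W_a(\zeta',X',Y')-W_a(\zeta',X,Y)-\E[P_0\cdot(X'-X)+Q_0\cdot(Y'-Y)]\big|\le r\,\omega_U(r+|\zeta'-\zeta|).
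\end{equation}
For $\nu=\Law(X,V)$, direct substitution gives
\begin{equation}\label{eq:identity}
(\partial_t+\LL)W_a+\E\big[P_0\cdot V+l(X,V,\nu)+a\,h(Y,Q_0/a,\nu)\big]=g(\nu)+\la R_\nu,m-a\tilde m\ra.
\end{equation}

Suppose that \eqref{eq:master} holds with $\nu=\Law(X,V)$, and let $(\varphi,P,Q)$ be as in Definition \ref{def:visc}. Varying $\zeta'$ alone gives $(\partial_t+\LL)\varphi\le(\partial_t+\LL)W_a$. Varying $Y'$ gives $Q=Q_0$, since $Y\in\Omega$. Let $X_s$ be a measurable choice of a point of $\Ob$ nearest to $X+sV$. By the boundary condition and dominated convergence, $(X_s-X)/s\to V$ in $L^2$ as $s\downarrow0$. Hence $\E[P\cdot V]\le\E[P_0\cdot V]$, and \eqref{eq:identity} gives \eqref{eq:visc}.

Conversely, let $U$ be a viscosity solution. Let $\nu=\Law(X,V)$ and $\nu'=\Law(X,V')$. Bounding $h$ from below by means of the velocity $(V+V')/2$, we find
\begin{equation}\label{eq:gap}
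g(\nu)+g(\nu')\ge\tfrac12\DD(\nu,\nu')+\tfrac{c_0}2\E|V-V'|^2\ge\tfrac{c_0}2\E|V-V'|^2.
\end{equation}
Let $\lambda\ge0$ be a bounded Borel function that vanishes off $\partial\Omega$. Then $\E[\lambda\mathbf n(X)\cdot(X'-X)]\le o(r)$. For every $\epsilon>0$, the right side of \eqref{eq:taylor} is at most $\epsilon|\zeta'-\zeta|^2+o(r)$. So
$\big(W_a(\cdot,X,Y)-\epsilon|\cdot-\zeta|^2,\ P_0+\lambda\mathbf n(X),\ Q_0\big)$
touches $W_a$ from below.

Take $\mu\in\{0,\delta_x,-m\}$ and a small $s>0$, and choose $a\tilde m=(S_\rho)_\#(m+s\mu)$, which is concentrated in $\Omega$. Use \eqref{eq:visc} and \eqref{eq:identity}, and let $\epsilon,\rho\to0$. The coercivity of $g$ keeps $\|\nu\|$ bounded, and we obtain
\[
\inf_V\Big\{g(\nu)-s\la R_\nu,\mu\ra+s\,\E[\lambda\mathbf n(X)\cdot V]\Big\}\le0.
\]
Choose $V_s$ for which the expression in braces is at most $s^2$, and let $\nu_s=\Law(X,V_s)$. As $s\to0$ along a sequence, $\|\nu_s\|$ stays bounded and $g(\nu_s)\to0$. By \eqref{eq:gap}, $V_s$ converges in $L^2$ to some $V^*$, and $\nu^*=\Law(X,V^*)$ satisfies $g(\nu^*)=0$. By \eqref{eq:gap} again, $V^*$ is a function of $X$ that does not depend on $\mu$ or $\lambda$. Since $g\ge0$, dividing by $s$ gives in the limit
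\[
\E[\lambda\mathbf n(X)\cdot V^*]\le\la R_{\nu^*},\mu\ra.
\]
For $\mu=0$ this is the boundary condition. For $\lambda=0$ it gives $R_{\nu^*}\ge0$ and $\la R_{\nu^*},m\ra\le0$, so $R_{\nu^*}=0$ on the support of $m$.

For any other $x$, apply this to $m_j=(1-\frac1j)m+\frac1j\delta_x$. The corresponding measures are $\nu_j^*=(I,v_j)_\#m_j$, and the fields $v_j$ are uniformly bounded by Lemma \ref{lem:basic}. Hence $\nu_j:=(I,v_j)_\#m$ satisfies $\dd(\nu_j,\nu_j^*)\to0$ and $g(\nu_j)\to0$. By \eqref{eq:gap}, $\nu_j^*\to\nu^*$, and the equation at $(x,m_j)$ passes to the limit.
\end{proof}

\begin{remark}\label{rem:example}
Smooth solutions need not exist. Let $k=0$, $T=1$, $\Omega=(0,1)$, $l_T=x$, and $l=\frac12v^2+v\bar v$, where $\bar v$ is the mean velocity. Without the constraint, the value is $x-(1-t)/8$. With it, the best reply from $(t,x)$ to a constant $\bar v\in[-1,0]$ is the constant velocity $-\min\{1+\bar v,x/(1-t)\}$. For $m=\delta_y$ there is therefore an equilibrium with $\bar v=-\min\{\frac12,y/(1-t)\}$. By Corollary \ref{cor:main} below, the viscosity solution satisfies
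\[
U(t,x,\delta_y)=x-\frac{1-t}2\max\Big\{\frac12,\,1-\frac y{1-t}\Big\}^2\qquad\text{for }x\ge1-t.
\]
This is not differentiable at $y=(1-t)/2$.
\end{remark}

\subsection{Existence of a solution}

\begin{thm}[Existence]\label{thm:existence}
Under the hypotheses of Section \ref{sub:hyp}, every subsequence of $(U^n)$ has a further subsequence that converges locally uniformly, and every such limit is a viscosity solution of \eqref{eq:master}.
\end{thm}
\begin{proof}
By Proposition \ref{prop:modulus} and the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly to a bounded continuous $U$ with $U(T,\cdot)=l_T$. Let $W_a^n$ be built from $U^n$ as $W_a$ is built from $U$. Let $(\varphi,P,Q)$ and $(\zeta,X,Y)$ be as in Definition \ref{def:visc}. Fix $R>0$, and let $h_R$ be defined like $h$, with the supremum restricted to $|v|\le R$. In Steps 1 to 3, $o(1)$ refers to $n\to\infty$ with $R$ fixed.

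\textit{Step 1 (approximate minima).} Replace $\varphi$ by $\varphi-|\cdot-\zeta|^4$ and $\chi$ by $\chi+r^2$. Then \eqref{eq:touch} holds with a surplus $|\zeta'-\zeta|^4+r^2$. Choose $(\zeta_n,X_n,Y_n)$ that minimizes, up to an error $\tau^2$,
\[
W_a^n(\zeta',X',Y')-\varphi(\zeta')-\E[P\cdot X'+Q\cdot Y']+\chi(r)
\]
over all couplings and all $\zeta'$ in a small compact neighbourhood of $\zeta$. The surplus and the uniform convergence imply that $\zeta_n=(t_n,z_n)\to\zeta$ and $\E[|X_n-X|^2+|Y_n-Y|^2]\to0$.

\textit{Step 2 (one time step).} Let $\eta$ be an equilibrium from $(t_n,z_n,\Law(X_n))$ and let $\nu_s=\nu_s^\eta$. By gluing, take a random strategy $\gamma$ with law $\eta$ and $\gamma_{t_n}=X_n$. The interval $(t_n,t_n+\tau]$ contains exactly one jump time. Before it, $\nu_s$ is deterministic, and after it, $\nu_s$ is determined by that jump. So Lemma \ref{lem:bounds} gives
\begin{equation}\label{eq:onestep}
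\int_{t_n}^{t_n+\tau}\|\nu_s\|\,ds\le C\sqrt\tau\qquad\text{in every scenario.}
\end{equation}

On the event $\{\operatorname{dist}(Y_n,\partial\Omega)>R\tau\}$, let $\tilde V_s$ be the maximizer of least norm of $Q\cdot v-a\,l(\zeta,Y,v,\nu_s)$ over $|v|\le R$. Off this event let $\tilde V_s=0$. The probability of the event tends to $1$, because $Y\in\Omega$ almost surely. The path $\tilde\gamma_s=Y_n+\int_{t_n}^s\tilde V$ is adapted and stays in $\Ob$ up to time $t_n+\tau$.

Apply \eqref{eq:dpp} to $\gamma$, with equality, and to $\tilde\gamma$. Writing $t'=t_n+\tau$, we get
\begin{multline*}
\Es\,W_a^n(t',Z_{t'},\gamma_{t'},\tilde\gamma_{t'})-W_a^n(\zeta_n,X_n,Y_n)\\
\le-\Es\int_{t_n}^{t'}\E\big[l(s,Z_s,\gamma_s,\dot\gamma_s,\nu_s)-a\,l(s,Z_s,\tilde\gamma_s,\tilde V_s,\nu_s)\big]ds.
\end{multline*}
We bound the left side from below by using Step 1 in each scenario. By \eqref{eq:walk} and Taylor's formula, $\Es\,\varphi(t',Z_{t'})-\varphi(\zeta_n)=\tau(\partial_t+\LL)\varphi(\zeta)+o(\tau)$. By \eqref{eq:onestep} and $\chi'(0)=0$, the increment of $\chi(r)$ is at most $o(1)\int_{t_n}^{t'}(1+\|\nu_s\|)ds$. Dividing by $\tau$, we obtain an inequality for an average over times and scenarios. Hence there are a time $s=s_n$ and a scenario for which $\nu_s=\Law(\gamma_s,\dot\gamma_s)$ and
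\begin{multline}\label{eq:pick}
(\partial_t+\LL)\varphi(\zeta)+\E\big[P\cdot\dot\gamma_s+l(s,Z_s,\gamma_s,\dot\gamma_s,\nu_s)\big]\\
+\E\big[Q\cdot\tilde V_s-a\,l(s,Z_s,\tilde\gamma_s,\tilde V_s,\nu_s)\big]\le o(1)(1+\|\nu_s\|).
\end{multline}

\textit{Step 3 (the limit in $n$).} By \eqref{eq:coercive}, the first expectation in \eqref{eq:pick} grows quadratically in $\|\nu_s\|$. By \eqref{eq:lip} and $|\tilde V_s|\le R$, the second grows at most linearly. So $\|\nu_{s_n}\|$ is bounded. Along a subsequence, $(X,Y,P,Q,\dot\gamma_{s_n})$ converges in law to some $(X,Y,P,Q,V_R)$. The $L^2$ distances from $\gamma_{s_n}$ to $X$ and from $\tilde\gamma_{s_n}$ to $Y$ tend to $0$. Thus $\dd(\nu_{s_n},\nu^R)\to0$, where $\nu^R=\Law(X,V_R)$.

By (L-ii) we may replace $(s,Z_s)$ by $\zeta$ and $\nu_s$ by $\nu^R$ inside $l$, at the price of $o(1)$. The term $\E[P\cdot\dot\gamma_s]$ converges by uniform integrability. The running cost of $\gamma$ is lower semicontinuous, since $l[\zeta,\nu^R]$ is continuous and bounded below. By the choice of $\tilde V_s$, the second expectation converges to $a\,\E\,h_R(\zeta,Y,Q/a,\nu^R)$. Therefore
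\[
(\partial_t+\LL)\varphi(\zeta)+\E\big[P\cdot V_R+l(\zeta,X,V_R,\nu^R)+a\,h_R(\zeta,Y,Q/a,\nu^R)\big]\le0.
\]

\textit{Step 4 (the limit in $R$).} Since $h_R\ge-c$, this inequality and \eqref{eq:coercive} bound $\|\nu^R\|$ independently of $R$. By Lemma \ref{lem:basic}, the difference $h-h_R$ at $(\zeta,Y,Q/a,\nu^R)$ is bounded by a fixed multiple of $1+|Q|^2$, and it vanishes once $R$ exceeds a fixed multiple of $1+|Q|$. Its expectation tends to $0$, and \eqref{eq:visc} follows.
\end{proof}

\subsection{Comparison and uniqueness}

The following comparison principle does not use the equilibria of Section \ref{sec:estimates}, nor hypothesis (M-ii).

\begin{prop}\label{prop:comparison}
Let $U_1,U_2$ be viscosity solutions. Let $\alpha_1,\alpha_2,\epsilon>0$ be such that, for all values of the variables,
\begin{equation}\label{eq:hypcomp}
\begin{aligned}
\la l[\zeta,\nu_1]-l[\zeta,\nu_2],\alpha_1\nu_1-\alpha_2\nu_2\ra&\ge-\epsilon(1+\|\nu_1\|^2+\|\nu_2\|^2),\\
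\la l_T[z,m_1]-l_T[z,m_2],\alpha_1m_1-\alpha_2m_2\ra&\ge-\epsilon.
\end{aligned}
\end{equation}
Then $\la U_1[\zeta,m_1]-U_2[\zeta,m_2],\alpha_1m_1-\alpha_2m_2\ra\ge-C_*\epsilon$ everywhere, where $C_*$ depends only on $c$, $T$, $\|U_1\|_\infty$ and $\|U_2\|_\infty$.
\end{prop}
\begin{proof}
For $i\in\{1,2\}$ let $i'$ be the other index. Put $\kappa=2c\epsilon$, $C_1=1+12c^2$, and
\[
G(\zeta,m_1,m_2):=\sum_i\la U_i[\zeta,m_i],(\alpha_i+\kappa)m_i-\alpha_{i'}m_{i'}\ra.
\]
This differs from the quantity in the statement by at most $\kappa(\|U_1\|_\infty+\|U_2\|_\infty)$. So it suffices to prove that $G\ge-C_1\epsilon(1+T-t)$. At $t=T$ this follows from \eqref{eq:hypcomp} and (T). The extra mass $\kappa$ gives coercivity: by \eqref{eq:hypcomp} and \eqref{eq:coercive},
\begin{equation}\label{eq:gain}
\sum_i\la l[\zeta,\nu_i],(\alpha_i+\kappa)\nu_i-\alpha_{i'}\nu_{i'}\ra\ge\epsilon(\|\nu_1\|^2+\|\nu_2\|^2)-C_1\epsilon.
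\end{equation}

Suppose that the bound on $G$ fails. Choose $C_2\ge1$ with $\LL(1+|z|^2)\le(C_2-1)(1+|z|^2)$, and let
\[
\psi(t,z):=C_1\epsilon(1+T-t)+\beta\Big(\frac1t+e^{C_2(T-t)}(1+|z|^2)\Big).
\]
We fix $\beta>0$ so small that $\inf(G+\psi)<0$. Note that $G+\psi>0$ at $t=T$, and that
\begin{equation}\label{eq:psi}
(\partial_t+\LL)\psi\le-C_1\epsilon-\beta.
\end{equation}

\textit{Step 1 (doubling the variables).} For $\Xi_i=(X_i,Y_i)$ let
\[
F_i(\zeta,\Xi_i):=\E\big[(\alpha_i+\kappa)U_i(\zeta,X_i,\Law(X_i))-\alpha_{i'}U_i(\zeta,Y_i,\Law(X_i))\big].
\]
This is $\alpha_i+\kappa$ times the function $W_a$ of $U_i$, with $a=\alpha_{i'}/(\alpha_i+\kappa)$. For small $\delta>0$ let $\rho=\delta^{1/3}$ and $S=S_\rho$, and define
\[
\Pi(\Xi_1,\Xi_2):=\frac1{2\delta}\sum_i\E|Y_i-S(X_{i'})|^2,\qquad
\Phi:=\sum_iF_i(\zeta_i,\Xi_i)+\Pi(\Xi_1,\Xi_2)+\frac{|\zeta_1-\zeta_2|^2}{2\delta}+\psi(\zeta_1).
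\]
The function $\Phi$ depends continuously on $\zeta_1$, $\zeta_2$ and the law of $(\Xi_1,\Xi_2)$, which ranges over the compact set $\PP(\Ob^4)$. By the growth of $\psi$ it has a minimum point, which we denote by $(\hat\zeta_1,\hat\zeta_2,\Xi_1,\Xi_2)$ from now on.

Competitors with $\zeta_1=\zeta_2$ and $\Pi=0$ show that $\limsup_{\delta\to0}\min\Phi\le\inf(G+\psi)$. In particular $\psi(\hat\zeta_1)$ and the two penalty terms are bounded. So $\hat\zeta_1$ stays in a compact subset of $(0,T]\times\R^k$, while $\hat\zeta_1-\hat\zeta_2\to0$ and $\E|Y_i-X_{i'}|^2\to0$. By continuity, $\sum_iF_i(\hat\zeta_i,\Xi_i)-G(\hat\zeta_1,\Law(X_1),\Law(X_2))\to0$. It follows that $G+\psi$ at these points tends to its negative infimum, and that
\begin{equation}\label{eq:pen}
|\hat\zeta_1-\hat\zeta_2|^2/\delta\to0\qquad\text{as }\delta\to0.
\end{equation}
Hence $0<\hat t_i<T$ for small $\delta$.

Changing $Y_i$ does not affect the measure argument of $U_i$. Replacing $Y_i$ by $S(X_{i'})$ on an event therefore shows that, almost surely, $|Y_i-S(X_{i'})|^2\le4\alpha_{i'}\|U_i\|_\infty\delta$. For small $\delta$ this gives
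\begin{equation}\label{eq:inside}
|Y_i-S(X_{i'})|\le\rho/2\qquad\text{almost surely.}
\end{equation}

\textit{Step 2 (reduction to finite dimensions).} Let
\begin{equation}\label{eq:PQ}
Q_i:=-\frac1\delta\big(Y_i-S(X_{i'})\big),\qquad P_i:=-DS(X_i)^{\top}Q_{i'}.
\end{equation}
These variables are bounded, and $-(P_i,Q_i)$ is the gradient of $\Pi$ with respect to $\Xi_i$. For $\Xi_i'$ coupled with $(\Xi_1,\Xi_2)$, write $r_i^2=\E|\Xi_i'-\Xi_i|^2$ and $\ell_i(\Xi_i')=\E[(P_i,Q_i)\cdot(\Xi_i'-\Xi_i)]$. For all large $\Lambda$, depending on $\delta$, Taylor's formula gives
\[
\Pi(\Xi_1',\Xi_2')\le\Pi(\Xi_1,\Xi_2)+\sum_i\big(-\ell_i(\Xi_i')+(\Lambda-1)r_i^2\big).
\]
Define
\begin{equation}\label{eq:w}
w_i(\zeta):=\min_{\Xi_i'}\big\{F_i(\zeta,\Xi_i')-\ell_i(\Xi_i')+\Lambda r_i^2\big\}.
\end{equation}
By compactness the minimum is attained, and $w_i$ is continuous. Gluing minimizers for $w_1(\zeta_1)$ and $w_2(\zeta_2)$, we find
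\[
w_1(\zeta_1)+w_2(\zeta_2)+\frac{|\zeta_1-\zeta_2|^2}{2\delta}+\psi(\zeta_1)+\Pi(\Xi_1,\Xi_2)\ge\min\Phi+r_1^2+r_2^2.
\]
At $(\hat\zeta_1,\hat\zeta_2)$ the left side is at most $\min\Phi$. So it has a minimum there, and $r_1,r_2\to0$ as $(\zeta_1,\zeta_2)\to(\hat\zeta_1,\hat\zeta_2)$.

Apply Theorem \ref{thm:ishii} to $w_1+\psi$ and $w_2$, and use \eqref{eq:psi} and \eqref{eq:pen}. We get points $\zeta_i^j\to\hat\zeta_i$ and functions $\varphi_i^j$ such that $w_i-\varphi_i^j$ has a local minimum at $\zeta_i^j$ and
\begin{equation}\label{eq:generators}
\sum_i(\partial_t+\LL)\varphi_i^j(\zeta_i^j)\ge C_1\epsilon+\beta-o(1).
\end{equation}
Here and below, $o(1)$ tends to $0$ when first $j\to\infty$ and then $\delta\to0$.

Let $\Xi_i^j=(X_i^j,Y_i^j)$ be a minimizer in \eqref{eq:w} at $\zeta_i^j$, and let
\[
(P_i^j,Q_i^j):=(P_i,Q_i)-2\Lambda(\Xi_i^j-\Xi_i).
\]
As $j\to\infty$, we have $\E|\Xi_i^j-\Xi_i|^2\to0$. Expanding the square in \eqref{eq:w} shows that $(\varphi_i^j,P_i^j,Q_i^j)$ touches $F_i$ from below at $(\zeta_i^j,\Xi_i^j)$, with $\chi(r)=\Lambda r^2$.

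Replacing $Y_i^j$ by $Y_i$ on an event gives $\Lambda|Y_i^j-Y_i|^2\le2\alpha_{i'}\|U_i\|_\infty+\|Q_i\|_\infty\operatorname{diam}\Omega$ almost surely. We take $\Lambda$ so large that this implies $|Y_i^j-Y_i|\le\rho/2$. Then \eqref{eq:inside} and \eqref{eq:cone} show that $Y_i^j\in\Omega$ almost surely, so Definition \ref{def:visc} applies.

\textit{Step 3 (each second population copies the other first one).} By \eqref{eq:visc} and gluing, there are $V_1,V_2$, depending on $j$, with the following property. If $\nu_i=\Law(X_i^j,V_i)$, then for every square integrable $\tilde V_i$,
\begin{equation}\label{eq:two}
(\partial_t+\LL)\varphi_i^j(\zeta_i^j)+\E\big[P_i^j\cdot V_i+Q_i^j\cdot\tilde V_i\big]
+(\alpha_i+\kappa)\la l[\zeta_i^j,\nu_i],\nu_i\ra-\alpha_{i'}\E\,l(\zeta_i^j,Y_i^j,\tilde V_i,\nu_i)\le\frac1j.
\end{equation}
Let $A$ be the event on which $|X_1^j-X_1|\le\rho$ and $|X_2^j-X_2|\le\rho$. Its probability tends to $1$ as $j\to\infty$. We choose
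\[
\tilde V_i:=\mathbf 1_A\,DS(X_{i'})V_{i'},
\]
and write $\Theta=1+\|\nu_1\|^2+\|\nu_2\|^2$.

By \eqref{eq:PQ}, $P_i\cdot V_i+Q_{i'}\cdot\tilde V_{i'}=\mathbf 1_{A^c}P_i\cdot V_i$. Since $(P_i^j,Q_i^j)-(P_i,Q_i)\to0$ in $L^2$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_i\E\big[P_i^j\cdot V_i+Q_i^j\cdot\tilde V_i\big]\Big|\le o(1)\,\Theta.
\]
On $A$ we have $|Y_i^j-X_{i'}^j|\le C\rho$ and $|\tilde V_i-V_{i'}|\le C\rho|V_{i'}|$, so (L-ii) and \eqref{eq:lip} apply. On $A^c$, hypothesis (L-i) gives
\[
l(\zeta_i^j,Y_i^j,0,\nu_i)\le c\le l(\zeta_i^j,X_{i'}^j,V_{i'},\nu_i)+2c\,\Theta.
\]
Together these yield
\[
\E\,l(\zeta_i^j,Y_i^j,\tilde V_i,\nu_i)\le\la l[\zeta_i^j,\nu_i],\nu_{i'}\ra+o(1)\,\Theta.
\]
By (L-ii) we may also replace $\zeta_2^j$ by $\zeta_1^j$ in the running costs, with an error $o(1)\Theta$. Add the two inequalities \eqref{eq:two}, and use \eqref{eq:generators} and \eqref{eq:gain}. The result is
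\[
\beta+\epsilon(\|\nu_1\|^2+\|\nu_2\|^2)\le o(1)\big(1+\|\nu_1\|^2+\|\nu_2\|^2\big).
\]
This is impossible once the factor $o(1)$ is less than $\min\{\beta,\epsilon\}$.
\end{proof}

\begin{thm}[Uniqueness]\label{thm:uniqueness}
Under the hypotheses of Section \ref{sub:hyp}, equation \eqref{eq:master} has at most one viscosity solution. Without (M-ii), any two viscosity solutions differ by a function of $(t,z,m)$ only.
\end{thm}
\begin{proof}
By (M-i), condition \eqref{eq:hypcomp} holds with $\alpha_1=\alpha_2=1$ and every $\epsilon>0$. Hence
\[
\la U_1[\zeta,m_1]-U_2[\zeta,m_2],m_1-m_2\ra\ge0.
\]
Take $m_2=m$ and $m_1=(1-s)m+s\delta_x$, divide by $s$, and let $s\downarrow0$. With $w=U_1[\zeta,m]-U_2[\zeta,m]$, this gives $w(x)\ge\la w,m\ra$. Exchanging $U_1$ and $U_2$ gives the opposite inequality, so $w$ is constant.

By (M-ii), condition \eqref{eq:hypcomp} also holds with $\alpha_1=K_\epsilon+1$, $\alpha_2=K_\epsilon$, and $2\epsilon$ in place of $\epsilon$. For $m_1=m_2=m$ we obtain $\la w,m\ra\ge-2C_*\epsilon$. The constant $C_*$ does not depend on $\epsilon$, so $\la w,m\ra\ge0$. By symmetry, $w=0$.
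\end{proof}

From now on $U$ denotes the unique viscosity solution.

\begin{cor}\label{cor:main}
Under the hypotheses of Section \ref{sub:hyp}:
\begin{enumerate}[(i)]
\item The whole sequence $U^n$ converges locally uniformly to $U$.
\item If $k=0$, then every constrained equilibrium $\eta$ from $(t,m)$ satisfies, for $t\le s\le T$ and $x\in\Ob$,
\[
U(s,x,m_s^\eta)=\min_{\gamma\in\Gamma_s,\ \gamma_s=x}\Big\{\int_s^Tl(r,\gamma_r,\dot\gamma_r,\nu_r^\eta)\,dr+l_T(\gamma_T,m_T^\eta)\Big\}.
\]
\item Let $(l',l_T')$ satisfy the hypotheses with the same $c$ and $\omega$, and let $U'$ be the corresponding solution. If $|l-l'|\le\theta(1+|v|^2+\|\nu\|^2)$ and $|l_T-l_T'|\le\theta$, then $\|U-U'\|_\infty\le C\inf_{\epsilon>0}(\epsilon+K_\epsilon\theta)$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) follows from Theorems \ref{thm:existence} and \ref{thm:uniqueness}. If $k=0$, then $U^n$ does not depend on $n$, and (ii) is the restriction property. For (iii), repeat the proof of Lemma \ref{lem:mono} with $z=z'$, $m=m'$, and $I'$ defined by the second pair of costs. Then \eqref{eq:II} holds with $\Delta=\theta$, and hence so does \eqref{eq:mono}. Let $n\to\infty$.
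\end{proof}

\subsection{The game with Brownian shocks}

It remains to identify $U$ with the value of the game whose shock is the diffusion itself. We take the initial time to be $0$. Later initial times are covered by shortening the time interval.

Let $B$ be a $k$-dimensional Brownian motion with its completed filtration, and let $Z$ be the shock with $Z_0=z$. For $\tilde m\in\PP(\Ob)$, let $\mathscr F(\tilde m)$ be the set of progressively measurable $\PP_2(M)$-valued processes $\mu$ with $\Es\int_0^T\|\mu_s\|^2ds<\infty$ for which there is a random $m_T^\mu\in\PP(\Ob)$ such that, almost surely,
\begin{equation}\label{eq:continuity}
\la\phi(T,\cdot),m_T^\mu\ra-\la\phi(0,\cdot),\tilde m\ra=\int_0^T\la\partial_s\phi+v\cdot D\phi,\mu_s\ra\,ds\qquad\text{for all }\phi\in C^1([0,T]\times\R^d).
\end{equation}
The test functions need not vanish on $\partial\Omega$, so no mass crosses the boundary. The first marginals of $\mu$ have a continuous adapted version $m_s^\mu$. Put
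\[
J[\mu;\nu]:=\Es\Big[\int_0^T\la l[s,Z_s,\nu_s],\mu_s\ra\,ds+\la l_T[Z_T,m_T^\nu],m_T^\mu\ra\Big].
\]
We call $\nu\in\mathscr F(m)$ an \emph{equilibrium flow} if $J[\nu;\nu]\le J[\mu;\nu]$ for all $\mu\in\mathscr F(m)$.

\begin{thm}[The solution is the value of the game]\label{thm:brownian}
Under the hypotheses of Section \ref{sub:hyp}, there is an equilibrium flow for every $z\in\R^k$ and $m\in\PP(\Ob)$. Every equilibrium flow $\nu$ satisfies
\[
\inf_{\mu\in\mathscr F(\tilde m)}J[\mu;\nu]=\int_{\Ob}U(0,z,x,m)\,\tilde m(dx)\qquad\text{for all }\tilde m\in\PP(\Ob).
\]
In particular, $U(0,z,x,m)$ is the least cost of a player who starts at $x$.
\end{thm}
\begin{proof}
\textit{Step 1 (existence).} Give $\mathscr F(m)$ the topology of Young measures for $(\mu,m_T^\mu)$. This is the topology generated by the integrals of bounded functions that are measurable in time and chance and continuous in $(x,v)$. By Prokhorov's theorem for Young measures \cite{Bal}, a set on which $\Es\int\|\mu_s\|^2$ is bounded is relatively compact. Integrals of such functions, when they are only bounded below by an integrable function, are lower semicontinuous \cite{Bal}. Progressive measurability is preserved in the limit, because progressive processes form a weakly closed subspace of $L^2$. So is \eqref{eq:continuity}, because its integrand grows linearly in $v$. By (L-i), $J[\,\cdot\,;\nu]$ therefore has compact sublevel sets. The other conditions of Lemma \ref{lem:minty} are checked as in Lemma \ref{lem:eq}, and an equilibrium flow exists.

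\textit{Step 2 (the discrete games).} Let $\xi_j$ be obtained from $(B_{j\tau}-B_{(j-1)\tau})/\sqrt\tau$ by truncating each coordinate at $\pm n^{1/4}$ and rounding it towards zero to a multiple of $1/n$. Then \eqref{eq:walk} holds. As for the Euler scheme, the inequalities of Doob and Gronwall show that the resulting walk $Z^n$ satisfies $\Es\sup_s|Z_s^n-Z_s|^2\to0$. Let $J^n$ be $J$ with $Z^n$ in place of $Z$. By (L-ii) and (T),
\begin{equation}\label{eq:JJ}
|J^n[\mu;\mu']-J[\mu;\mu']|\le C\,\Es\Big[\omega\big(\sup\nolimits_s|Z_s^n-Z_s|\big)\Big(1+\int_0^T(\|\mu_s\|^2+\|\mu_s'\|^2)\,ds\Big)\Big].
\end{equation}

Let $\nu^n\in\mathscr F(m)$ be the flow of a constrained equilibrium from $(0,z,m)$. Let $\mu^n\in\mathscr F(\tilde m)$ be the flow of a Borel selection of optimal strategies against it, with initial law $\tilde m$. By Lemma \ref{lem:bounds}, their total energies are bounded in $L^2$. So \eqref{eq:JJ} tends to $0$ for these flows and for any fixed ones. With $u=U[0,z,m]$, Corollary \ref{cor:main} gives
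\begin{equation}\label{eq:values}
J[\nu^n;\nu^n]\to\la u,m\ra,\qquad J[\mu^n;\nu^n]\to\la u,\tilde m\ra.
\end{equation}

\textit{Step 3 (a lower bound).} We claim that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}J[\mu;\nu^n]\ge\la u,\tilde m\ra\qquad\text{for all $\tilde m$ and all }\mu\in\mathscr F(\tilde m).
\end{equation}
Let $\check\mu^n$ be the delayed flow, equal to $\tilde m\otimes\delta_0$ for $s<\tau$ and to $\mu_{s-\tau}$ afterwards. Its restriction to $[j\tau,(j+1)\tau]$ is known at time $j\tau$. On this interval the superposition principle \cite[Theorem 8.2.1]{AGS} represents its first marginals by a measure on $H^1$ paths in $\Ob$, whose velocities are the conditional means of $v$ given $x$. By convexity, these paths cost no more than $\check\mu^n$. Apply \eqref{eq:dpp} to them conditionally on the past at time $j\tau$, which is independent of $\xi_{j+1}$. Summing over $j$ gives
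\[
J^n[\check\mu^n;\nu^n]\ge\la U^n[0,z,m],\tilde m\ra.
\]

By continuity of translations, the $2$-Wasserstein distance from $\check\mu_s^n$ to $\mu_s$ tends to $0$ in measure, and the functions $\|\check\mu_s^n\|^2$ are uniformly integrable. Since $\|\nu_s^n\|$ is bounded in $L^2$, (L-ii) and \eqref{eq:lip} show that $\la l[s,Z_s^n,\nu_s^n],\check\mu_s^n-\mu_s\ra\to0$ in measure. The second bound in \eqref{eq:lip} is linear in $\|\nu_s^n\|$, so this sequence is uniformly integrable. Also $m_{T-\tau}^\mu\to m_T^\mu$ almost surely. Hence $J^n[\check\mu^n;\nu^n]-J^n[\mu;\nu^n]\to0$, and \eqref{eq:lower} follows from \eqref{eq:JJ}.

\textit{Step 4 (conclusion).} Let $\nu$ be any equilibrium flow, and let
\[
D_n:=\big(J[\nu^n;\nu^n]-J[\nu;\nu^n]\big)+\big(J[\nu;\nu]-J[\nu^n;\nu]\big).
\]
As in \eqref{eq:D}, this is the expected integral of $\DD$ plus the expectation of $\DD_T$, so $D_n\ge0$. The second parenthesis is nonpositive. The upper limit of the first is nonpositive by \eqref{eq:values} and \eqref{eq:lower}. Thus $D_n\to0$.

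By (M-ii), $J[\mu;\nu^n]-J[\mu;\nu]\to0$, uniformly over flows $\mu$ with bounded expected energy. Now \eqref{eq:lower} gives $J[\mu;\nu]\ge\la u,\tilde m\ra$ for all $\mu\in\mathscr F(\tilde m)$, and \eqref{eq:values} gives $J[\mu^n;\nu]\to\la u,\tilde m\ra$.
\end{proof}

\end{document}
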